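# How many sub-products does an unequal splitting of a matrix product need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sedoglavic reduces a matrix product of size $u+v$ to seven smaller products, whose formats are those of the eight classical block products less the smallest. We ask how many sub-products are needed when arbitrary linear maps may be applied to inputs and outputs. Over a field with at least four elements, three $(u\times u)$ products suffice when $u\ge 5v$, and a $(7\times7)$ product needs exactly three $(6\times6)$ products. Over an infinite field, for $u,v$ even and $k\in\{3,4\}$, $k$ such products suffice when $ku^2\ge 2(u+v)^2$. In contrast, six of the eight block formats never suffice, whatever the block sizes and the field. When $u\ge12v$, Sedoglavic's seven are the only seven that do.

## 1 Introduction

This note examines the following inequality between tensor ranks:

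$$\langle u+v,u+v,u+v\rangle\le\langle u,u,u\rangle+3\,\langle u,u,v\rangle+3\,\langle v,v,u\rangle\qquad(u>v).\tag{1}$$

Sedoglavic [11] derives it by padding Strassen's algorithm [12], and obtains $250$ multiplications for $(u,v)=(4,3)$. The smaller products are used as black boxes, so one may ask whether fewer than seven could do.

We work over a field $\mathbb K$. The product of an $(a\times b)$ matrix $A$ by a $(b\times c)$ matrix $B$ has *format* $(a,b,c)$. A *reduction* of this format to the formats $(p_i,q_i,r_i)$ is an identity

$$\operatorname{Trace}(ABC)=\sum_i\operatorname{Trace}\big(\alpha_i(A)\,\beta_i(B)\,\gamma_i(C)\big),\tag{2}$$

where $C$ is $(c\times a)$ and $\alpha_i,\beta_i,\gamma_i$ are arbitrary linear maps with values of sizes $(p_i\times q_i)$, $(q_i\times r_i)$, $(r_i\times p_i)$. Equivalently, $AB$ is a linear function of the products $\alpha_i(A)\beta_i(B)$, which we name *calls*.

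If every call may have the largest format in (1), seven can be far too many.

**Proposition 1.** — *Let $u,v\ge1$ and $n=u+v$. Let $k(n,u)$ be the least number of calls of format $(u,u,u)$ in a reduction of $(n,n,n)$.*

*(a) If $\mathbb K$ has at least four elements, then $k(n,u)\le4$ when $u\ge3v$, and $k(n,u)\le3$ when $u\ge5v$.*

*(b) If $\mathbb K$ is infinite and $v$ is even, then $k(n,u)\le4$ when $4u^2\ge2n^2$, and $k(n,u)\le3$ when $u$ is even and $3u^2\ge2n^2$.*

*(c) Over any field, $k(n,u)\ge3$ when $4u^2<3n^2$, and $k(n,u)\ge4$ when $2u^2<n^2$.*

Over $\mathbb Q$, for instance, $k(7,6)=3$ and $k(7,5)\le4$. If the calls keep their block formats, however, none can be spared.

**Proposition 2.** — *Let $a=a_0+a_1$, $b=b_0+b_1$ and $c=c_0+c_1$, with positive summands. Over any field, $(a,b,c)$ has no reduction to six of the eight formats $(a_i,b_j,c_l)$, counted with multiplicity.*

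One may also ask whether a block larger than $(v,v,v)$ could be the one left out.

**Proposition 3.** — *Let $n=u+v$ with $u>v\ge1$. Over any field, suppose that $(n,n,n)$ reduces to seven of the eight formats in $\{u,v\}^3$. Then the missing format is:*

- *not $(u,u,u)$, if $u>\frac{1+\sqrt5}{2}\,v$;*
- *not a permutation of $(u,u,v)$, if $u>(1+\sqrt2)\,v$;*
- *not a permutation of $(u,v,v)$, if $u\ge12v$.*

*Hence, for $u\ge12v$, the seven formats are those of (1).*

For $a=b=c=2$, Proposition 2 is the lower bound of Winograd [13], also proved by Hopcroft and Kerr [7] over $\mathbb F_2$. That bound and its descendants, up to Shitov's recent $\langle2,2,m\rangle\ge7m/2$ (see [14]), count scalar multiplications. They do not control the maps in (2), which need not respect any block structure. Padding was studied systematically in [4], and Kauers, Moosbauer and Wood [8] use reductions of the form (2) to obtain upper bounds. We know of no published lower bound for unequal blocks in this model, and of no earlier reduction to three smaller square products.

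Our results concern the number of calls and do not lower the count $250$. Sections 2 and 3 give the constructions, Sections 4 to 6 the lower bounds, and Section 7 the cases left open.

## 2 Interpolate

**Notations 4.** — Fix a cut of an index set into two parts, one of which may be empty. A square matrix is *odd* if its two diagonal blocks vanish. A product of three odd matrices is odd, so its trace is zero.

Let $h\in\{3,4\}$, and fix cuts of $\{1,\dots,v\}$ and $\{1,\dots,n\}$.

- $\mathcal S$ is the space of block diagonal matrices made of $h$ odd $(v\times v)$ blocks.
- $\mathcal D$ is the space of all $(n\times n)$ matrices if $h=4$, and of the odd ones if $h=3$.

We recover $\operatorname{Trace}(ABC)$ as a coefficient of a polynomial, as in Bini's passage from approximate to exact algorithms [2]. Assembling a full product from incomplete copies is also the idea behind the hole lemma of [5].

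**Lemma 5.** — *Suppose that $\mathbb K$ has at least four elements. Let $\Pi$ be an $(hv\times n)$ matrix formed by stacking $(v\times n)$ matrices $\pi_1,\dots,\pi_h$ of rank $v$. If*

$$\Pi\,\mathcal D+\mathcal S\,\Pi=\mathbb K^{hv\times n},\tag{3}$$

*then $k(n,u)\le h$.*

*Proof.* Choose distinct scalars $\lambda_1,\dots,\lambda_4$ with $\lambda_4=0$, and let $\Lambda=\operatorname{diag}(\lambda_1I_v,\dots,\lambda_hI_v)$. By (3), there are matrices $A'\in\mathcal D$ and $S=\operatorname{diag}(S_1,\dots,S_h)\in\mathcal S$, depending linearly on $A$, such that $\Pi A'+\Lambda\Pi A=S\Pi$. This means

$$\pi_j\,(A'+\lambda_jA)=S_j\,\pi_j\qquad(1\le j\le h).\tag{4}$$

Define $B'$ and $C'$ in the same way, and put

$$F(z)=\operatorname{Trace}\big((A'+zA)(B'+zB)(C'+zC)\big).$$

Lagrange's formula for the coefficient of $z^3$ gives

$$\operatorname{Trace}(ABC)=\sum_{j=1}^4\frac{F(\lambda_j)}{\prod_{l\ne j}(\lambda_j-\lambda_l)}.$$

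Let $j\le h$. By (4), the three factors in $F(\lambda_j)$ preserve the space $H_j=\ker\pi_j$, of dimension $u$, and act on $\mathbb K^n/H_j$ by odd matrices. The quotient therefore contributes nothing to the trace. So $F(\lambda_j)$ is the trace of the product of the three restrictions to $H_j$, which is a call of format $(u,u,u)$.

If $h=3$, the fourth term is free: $F(0)=\operatorname{Trace}(A'B'C')=0$, because $A',B',C'$ are odd. ∎

*Proof of Proposition 1(a).* If $n\ge4v$, take $h=4$ and any $\Pi$ of rank $4v$. Then $\Pi\mathcal D$ is already the whole space.

If $n\ge6v$, take $h=3$ and cut $\{1,\dots,n\}$ into two parts of size at least $3v$. Choose $\Pi=(\Pi_1\,|\,\Pi_2)$ with both blocks of rank $3v$. For odd $X$ we have $\Pi X=(\Pi_2X_{21}\,|\,\Pi_1X_{12})$, which takes every value. ∎

**Remark 6.** — For $n=6$ and $u=5$, use $(3\times3)$ blocks and $\Pi=(I_3\,|\,I_3)$. Then

$$A'=-\begin{pmatrix}0&\Lambda(A_{12}+A_{22})\\ \Lambda(A_{11}+A_{21})&0\end{pmatrix}.$$

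Rows $j$ and $j+3$ of $A'+\lambda_jA$ are opposite, so the $j$th call takes place in the hyperplane $x_j+x_{j+3}=0$.

## 3 Reflect

So far we have not used the term $\mathcal S\Pi$ in (3). We now show that, with balanced cuts, (3) can be satisfied as soon as there are as many unknowns as equations. The descent below is that of the reflection functors of Bernstein, Gelfand and Ponomarev [1], written out for our situation.

**Notation 7.** — For an involution $\tau$ of $\{1,\dots,p\}$, possibly the identity, let $\mathcal D(\tau,x)$ be the space of $(px\times px)$ matrices whose $(x\times x)$ blocks vanish outside the positions $(\tau i,i)$. This space is stable under transposition.

**Lemma 8.** — *Let $\mathbb K$ be infinite. Let $\tau$ and $\sigma$ be involutions of $\{1,\dots,p\}$ and $\{1,\dots,q\}$, with $pq>4$. If the positive integers $x,y$ satisfy*

$$px^2+qy^2-pqxy\ge0,\tag{5}$$

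*then the $(qy\times px)$ matrices $\Pi$ such that $\Pi\,\mathcal D(\tau,x)+\mathcal D(\sigma,y)\,\Pi=\mathbb K^{qy\times px}$ form a nonempty Zariski open set.*

*Proof.* Surjectivity is an open condition, so only existence needs proof. We use induction on $x+y$.

Transposition exchanges $(p,\tau,x)$ and $(q,\sigma,y)$, so we may assume $px^2\ge qy^2$. Then (5) gives $2x\ge qy$. Equality would force $px^2=qy^2$ and hence $pq=4$, so $2x>qy$.

Write $\Pi=(\Pi_1\,|\cdots|\,\Pi_p)$. Given any $M=(M_1\,|\cdots|\,M_p)$, we need one $S\in\mathcal D(\sigma,y)$ and matrices $X_i$ such that

$$M_i=\Pi_{\tau i}X_i+S\,\Pi_i\qquad(1\le i\le p).\tag{6}$$

If $x\ge qy$, take every $\Pi_i$ surjective and $S=0$.

Otherwise put $x'=qy-x$, so that $0<x'<x$. The left side of (5) is unchanged when $x'$ replaces $x$. By induction and transposition, there is a $(px'\times qy)$ matrix $\Psi$ with

$$\mathcal D(\tau,x')\,\Psi+\Psi\,\mathcal D(\sigma,y)=\mathbb K^{px'\times qy}.\tag{7}$$

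As $\mathbb K$ is infinite, we may also require that its row blocks $\Psi_1,\dots,\Psi_p$ have rank $x'$. Let the columns of $\Pi_i$ be a basis of $\ker\Psi_i$, which has dimension $x$.

Let $M$ be given. Since $\Pi_i$ is injective, there is a matrix $N_i$ with $N_i\Pi_i=\Psi_{\tau i}M_i$. By (7), we can write $N_i=X'_i\Psi_i+\Psi_{\tau i}S$ for all $i$, with a single $S\in\mathcal D(\sigma,y)$. Multiplying by $\Pi_i$ gives $\Psi_{\tau i}(M_i-S\Pi_i)=0$. So the columns of $M_i-S\Pi_i$ lie in the image of $\Pi_{\tau i}$, which is (6). ∎

*Proof of Proposition 1(b).* Take $q=2h$, $y=v/2$ and $\sigma=(1\,2)(3\,4)\cdots$, so that $\mathcal D(\sigma,y)=\mathcal S$.

- For $h=4$, take $p=1$ and $x=n$. The left side of (5) is $2u^2-n^2$.
- For $h=3$, take $p=2$, $\tau=(1\,2)$ and $x=n/2$. The left side of (5) is $(3u^2-2n^2)/2$.

In both cases $\mathcal D(\tau,x)=\mathcal D$. By Lemma 8, a generic $\Pi$ satisfies (3), and its blocks $\pi_j$ have rank $v$. Lemma 5 applies. ∎

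## 4 Count

The lower bounds start, as in the substitution method [3, Ch. 17], from inputs on which some calls vanish. We measure a space of such inputs by the spans of its rows and of its columns, a device found in Lickteig's work on border rank [9].

**Notations 9.** — Consider a reduction (2).

- For a set $G$ of calls, $X_G$ is the space of linear forms in $A$ spanned by the entries of the $\alpha_i(A)$, $i\in G$. The spaces $Y_G$ and $Z_G$ are defined likewise from $\beta_i$ and $\gamma_i$.
- For a space $\mathcal M$ of matrices, $\operatorname{row}\mathcal M$ and $\operatorname{col}\mathcal M$ are the spans of all rows and of all columns of its elements. Their dimensions are $r(\mathcal M)$ and $s(\mathcal M)$, so $\dim\mathcal M\le r(\mathcal M)s(\mathcal M)$.
- For a row $\varphi$ and a column $w$, the form $M\mapsto\varphi Mw$ is written $\varphi\otimes w$. A star stands for the space of all rows or of all columns.

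**Facts 10.** — *If all $\alpha_i$ with $i\notin G$ vanish on a space $\mathcal A$, then*

$$Y_G\supseteq\operatorname{row}\mathcal A\otimes *\qquad\text{and}\qquad Z_G\supseteq *\otimes\operatorname{col}\mathcal A.$$

*The same holds after a cyclic permutation of $(A,B,C)$ and $(X,Y,Z)$.*

Indeed, for $A\in\mathcal A$ only the calls of $G$ remain in (2). Taking $C=w\chi$ shows that $(\chi A)\otimes w\in Y_G$, and taking $B=w\psi$ shows that $\psi\otimes Aw\in Z_G$.

Now partition the calls into three groups $P,Q,R$, and set

$$\begin{aligned}
\mathcal A&=\textstyle\bigcap_{i\notin Q}\ker\alpha_i,& d_A&=ab-\textstyle\sum_{i\notin Q}p_iq_i,\\
\mathcal B&=\textstyle\bigcap_{i\notin R}\ker\beta_i,& d_B&=bc-\textstyle\sum_{i\notin R}q_ir_i,\\
\mathcal C&=\textstyle\bigcap_{i\notin P}\ker\gamma_i,& d_C&=ca-\textstyle\sum_{i\notin P}r_ip_i.
\end{aligned}$$

**Lemma 11.** — *We have*

$$\begin{aligned}
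r(\mathcal A)s(\mathcal A)&\ge d_A+r(\mathcal C)s(\mathcal B),\\
r(\mathcal B)s(\mathcal B)&\ge d_B+r(\mathcal A)s(\mathcal C),\\
r(\mathcal C)s(\mathcal C)&\ge d_C+r(\mathcal B)s(\mathcal A).
\end{aligned}\tag{8}$$

*Suppose that $d_A,d_B,d_C\ge0$. If two of $\mathcal A,\mathcal B,\mathcal C$ are nonzero, then so is the third, $d_A=d_B=d_C=0$, and*

$$Y_P\cap Y_Q=\operatorname{row}\mathcal A\otimes\operatorname{col}\mathcal C.\tag{9}$$

*In particular, at most one of the three nonnegative numbers $d_A,d_B,d_C$ is positive.*

*Proof.* The space $\mathcal B$ is the annihilator of $Y_P+Y_Q$, so $\dim\mathcal B\ge d_B+\dim(Y_P\cap Y_Q)$. By Facts 10, $Y_Q$ contains $\operatorname{row}\mathcal A\otimes*$ and $Y_P$ contains $*\otimes\operatorname{col}\mathcal C$. Their intersection thus contains $\operatorname{row}\mathcal A\otimes\operatorname{col}\mathcal C$. This proves the second line of (8), and the others follow by cyclic symmetry.

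Let $d_A,d_B,d_C\ge0$. If two of the spaces are nonzero, (8) shows that the third is nonzero. The product of the three left sides equals the product of the three rightmost terms, and it is positive. So $d_A=d_B=d_C=0$ and every inequality used is an equality, which gives (9). Finally, two positive numbers among $d_A,d_B,d_C$ would make two of the spaces nonzero. ∎

*Proof of Proposition 1(c).* Given three calls, put one in each group. Then $d_A=d_B=d_C=n^2-2u^2$, so Lemma 11 gives $2u^2\ge n^2$.

Given two calls, let $\mathcal A_i,\mathcal B_i,\mathcal C_i$ be the kernels of $\alpha_i,\beta_i,\gamma_i$. Each has dimension at least $n^2-u^2$. For $i\ne j$, (2) gives $\mathcal A_i\mathcal B_j=\mathcal B_i\mathcal C_j=\mathcal C_i\mathcal A_j=0$. This yields six inequalities such as $r(\mathcal A_i)+s(\mathcal B_j)\le n$. Summing them shows that one of the six kernels has $r+s\le n$, hence dimension at most $n^2/4$. So $4u^2\ge3n^2$. ∎

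## 5 Six block products

We prove Proposition 2. Suppose that a reduction to six formats exists, with $a_0\ge a_1$, $b_0\ge b_1$ and $c_0\ge c_1$.

Padding with zeros lets us exchange a call for a missing format that is at least as large in each dimension. We may therefore assume that one missing format is $(a_1,b_1,c_1)$ and that the other has exactly one index $0$. By cyclic symmetry, the other is $(a_1,b_0,c_1)$. The calls then form three groups of two:

$$P:(a_0,b_j,c_0),\qquad Q:(a_0,b_j,c_1),\qquad R:(a_1,b_j,c_0)\qquad(j=0,1).$$

For these groups,

$$d_A=d_B=0,\qquad d_C=(a_0-a_1)(c_0-c_1)\ge0.$$

Transposing (2) gives a reduction of the same kind, in which $a$ and $c$, $Q$ and $R$, and $\mathcal A$ and $\mathcal B$ are exchanged.

**Lemma 12.** — *For these groups, $\mathcal A$ and $\mathcal B$ are both nonzero.*

*Proof.* By transposition it is enough to refute $\mathcal B=0$. Expand each call as a sum of products of a column by a row:

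$$AB=\sum_\mu g_\mu\big(x_\mu(A)\,y_\mu(B)\big)+\sum_\nu g_\nu\big(x_\nu(A)\,y_\nu(B)\big),\tag{10}$$

where all maps are linear. The $2b$ indices $\mu$ come from $P\cup Q$, and each column $x_\mu$ has length $a_0$. The $b$ indices $\nu$ come from $R$; each $x_\nu$ has length $a_1$ and each row $y_\nu$ has length $c_0$.

*Step 1: a decomposition of the matrices $B$.* The rows $y_\mu$ have $bc$ entries in all. If $\mathcal B=0$, these entries are coordinates on $\mathbb K^{b\times c}$. Hence $\mathbb K^{b\times c}=\bigoplus_\mu E_\mu$, where $E_\mu\neq0$ is the common kernel of the $y_{\mu'}$ with $\mu'\ne\mu$. The spaces $V_\mu=\operatorname{col}E_\mu$ span $\mathbb K^b$.

Let $\mathcal N$ be the common kernel of the $x_\nu$, so $\dim\mathcal N\ge a_0b$. By (10),

$$AB=g_\mu\big(x_\mu(A)\,y_\mu(B)\big)\qquad(A\in\mathcal N,\ B\in E_\mu).\tag{11}$$

The restriction of $A\in\mathcal N$ to $V_\mu$ is thus determined by $x_\mu(A)$. These restrictions form a space of dimension at most $a_0$.

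*Step 2: the structure of $\mathcal N$.* Take any basis $w_1,\dots,w_b$ of $\mathbb K^b$ whose members each lie in some $V_\mu$, and put $U_j=\mathcal Nw_j$. The map $A\mapsto(Aw_j)_j$ embeds $\mathcal N$ in $\prod_jU_j$, and $\dim U_j\le a_0$. So this embedding is onto, $\dim U_j=a_0$, and $\dim\mathcal N=a_0b$.

Each $V_\mu$ is a line. Otherwise we could have chosen two basis vectors in it, and the restrictions to $V_\mu$ would have dimension at least $2a_0$.

If $V_\mu$ is spanned by $\sum_jt_jw_j$, then $\mathcal NV_\mu=\sum_{t_j\ne0}U_j$. This space has dimension at most $a_0$, so these $U_j$ coincide. Let $V'$ be spanned by the $w_j$ with $U_j=U_1$, and $V''$ by the other $w_j$. Every $V_\mu$ lies in $V'$ or in $V''$. Hence a matrix $B$ with columns in $V'$ has components only in those $E_\mu$ for which $V_\mu\subseteq V'$.

*Step 3: only $R$ contributes modulo $U_1$.* If $V_\mu\subseteq V'$, then $\mathcal NV_\mu=U_1$ has dimension $a_0$, so $x_\mu$ maps $\mathcal N$ onto $\mathbb K^{a_0}$. By (11), the matrix $g_\mu(x\,y_\mu(B))$ has its columns in $U_1$ for all $x\in\mathbb K^{a_0}$ and $B\in E_\mu$.

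Since $a_0<a$, some nonzero row $\chi$ vanishes on $U_1$. Apply (10) to $B=w_1\psi$, where $\psi$ is any row of length $c$. For every $A\in\mathbb K^{a\times b}$ we obtain

$$(\chi Aw_1)\,\psi=\sum_\nu\chi\,g_\nu\big(x_\nu(A)\,y_\nu(w_1\psi)\big).\tag{12}$$

As $\dim\mathcal N=a_0b$, the map $A\mapsto(x_\nu(A))_\nu$ is onto. The matrices $A$ with at most one nonzero $x_\nu(A)$ therefore span $\mathbb K^{a\times b}$, and one of them has $\chi Aw_1\ne0$. For this $A$, the left side of (12) has rank $c$ as a function of $\psi$. The right side factors through a single $y_\nu$, so its rank is at most $c_0<c$. This is a contradiction. ∎

*Proof of Proposition 2.* Lemmas 11 and 12 give $d_C=0$. This settles the case $a_0>a_1$, $c_0>c_1$, which contains the situation of (1).

Otherwise we may assume $c_0=c_1$, by transposition. Then $P$ and $Q$ have the same formats, and both lemmas also apply with these two groups exchanged. Write $\mathcal A',\mathcal C'$ for the resulting spaces. By (9),

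$$\operatorname{row}\mathcal A\otimes\operatorname{col}\mathcal C=Y_P\cap Y_Q=\operatorname{row}\mathcal A'\otimes\operatorname{col}\mathcal C'\ne0,$$

so $\operatorname{row}\mathcal A=\operatorname{row}\mathcal A'$. By Facts 10, both $Y_Q$ and $Y_P$ then contain $\operatorname{row}\mathcal A\otimes*$. This forces $\operatorname{col}\mathcal C=\mathbb K^c$.Now $Y_P$ contains $*\otimes\operatorname{col}\mathcal C$, of dimension $bc$, whereas $\dim Y_P\le bc_0$. ∎

## 6 Seven block products

We prove Proposition 3, writing formats as words. By cyclic symmetry there are three cases. We group the calls as follows.

| missing | $P$ | $Q$ | $R$ | $d_A$ | $d_B$ | $d_C$ |
|---|---|---|---|---|---|---|
| $uuu$ | $uvu,vvu,vvv$ | $uuv,uvv$ | $vuu,vuv$ | $u^2-uv-v^2$ | $u^2-uv-v^2$ | $u^2-uv$ |
| $uvu$ | $uuu$ | $uuv,uvv,vuv$ | $vuu,vvu,vvv$ | $uv-v^2$ | $0$ | $u^2-2uv-v^2$ |
| $vuv$ | $uuu,uvu$ | $uuv,uvv$ | $vuu,vvu,vvv$ | $-v^2$ | $0$ | $u^2-2uv$ |

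Lemma 11 excludes the first two cases in the stated ranges.

In the third case $d_A$ is negative. We show instead that the call $uvu$ depends mostly on a few columns of $A$, and then that it cannot. Assume $u\ge12v$, so that $d_C\ge120v^2$.

Transposition preserves the family of seven formats and the group $P$, so we may assume $r(\mathcal C)\ge s(\mathcal C)$. Then (8) gives

$$r(\mathcal C)\ge\sqrt{u^2-2uv}\ge u-\tfrac{11}{10}v.\tag{13}$$

*Step 1: $\mathcal A$ is small.* By Facts 10, $n\,s(\mathcal A)\le\dim Z_Q\le2uv$ and $n\,r(\mathcal B)\le\dim Z_R\le2uv+v^2$. So $s(\mathcal A)$ and $r(\mathcal B)$ are at most $2v$. The three lines of (8), used in order, give

$$r(\mathcal B)\big(r(\mathcal A)s(\mathcal A)+v^2\big)\ge r(\mathcal C)r(\mathcal B)s(\mathcal B)\ge r(\mathcal A)r(\mathcal C)s(\mathcal C)\ge r(\mathcal A)\big(d_C+r(\mathcal B)s(\mathcal A)\big).$$

Hence $r(\mathcal A)\,d_C\le r(\mathcal B)\,v^2$, and

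$$\dim\mathcal A\le4v^4/d_C\le v^2/30.$$

*Step 2: the call $uvu$ sees little outside some columns.* Let $\mathcal B_1$ be the common kernel of the $\beta_i$ for the calls $uuu,uuv,uvv$. Its dimension is at least $uv$. So $V_1=\operatorname{col}\mathcal B_1$ has dimension

$$w\ge uv/n\ge\tfrac{12}{13}v.\tag{14}$$

Let $G=R\cup\{uvu\}$. By Facts 10, $X_G\supseteq*\otimes V_1$. We have $\dim X_G\le2vn$ and $\dim X_P\le un$, while $X_P+X_G$ has dimension $n^2-\dim\mathcal A$. Therefore

$$\dim(X_P\cap X_G)\le vn+v^2/30.$$

This intersection contains $X_{\{uvu\}}$. It also contains $\operatorname{row}\mathcal C\otimes V_1$, which vanishes on the space $\mathcal M=\{A:AV_1=0\}$. So the restriction of $\alpha_{uvu}$ to $\mathcal M$ has rank at most

$$vn+v^2/30-r(\mathcal C)\,w.\tag{15}$$

*Step 3: it must see more.* Let $\mathcal C_1$ be the common kernel of the $\gamma_i$ for the calls $uuu,uuv,vuu$. Its dimension is at least $v^2$. The remaining calls form the set $H=\{uvu,uvv,vvu,vvv\}$, and both $X_H$ and $Y_H$ have dimension at most $2vn$. By Facts 10, $r(\mathcal C_1)$ and $s(\mathcal C_1)$ are at most $2v$.

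Over any field, a space of $(m\times m)$ matrices of rank at most $t$ has dimension at most $tm$ (Flanders [6], Meshulam [10]). Hence some $C\in\mathcal C_1$ has rank at least $v/2$.

For this $C$, the bilinear form $\operatorname{Trace}(ABC)$ on $\mathcal M\times\mathbb K^{n\times n}$ has rank $(n-w)\operatorname{rank}C$. By (2), it is the sum of four bilinear forms, one for each call of $H$. The rank of the first is bounded by (15). Each of the others has a $(v\times v)$ operand, hence rank at most $v^2$. Thus

$$\tfrac v2(n-w)\le vn+\tfrac{91}{30}v^2-r(\mathcal C)\,w.$$

With (13) and (14), this gives

$$\tfrac{12}{13}\big(u-\tfrac85v\big)\le\tfrac12u+\tfrac{53}{15}v.$$

So $u<11.9\,v$, a contradiction. ∎

## 7 Concluding remarks

No block product can be removed from (1), although three copies of the largest one can replace all seven once $u\ge5v$ and $|\mathbb K|\ge4$. The reductions of Sections 2 and 3 make fewer calls, but their total volume exceeds $n^3$. They are relevant when the cost is the number of uses of a multiplier of fixed size.

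Two questions remain open.

- Is $ku^2\ge2n^2$ necessary for a reduction to $k$ calls of format $(u,u,u)$, when $u<n$ and $k\le4$? If so, Proposition 1(b) is sharp and two smaller square products never suffice. We exclude two calls only for $u<(3+2\sqrt3)v$.
- Is $(v,v,v)$ the only block that can be left out for every $u>v$? Proposition 3 does not cover nearly equal blocks, and in particular not the splitting $7=4+3$.

## A Some values

The table gives bounds on $k(n,u)$ over an infinite field. Padded Strassen uses seven calls in every row. The lower bounds come from Proposition 1(c).

| $n$ | $u$ | lower bound | upper bound | construction |
|---|---|---|---|---|
| 4 | 3 | 3 | 4 | Proposition 1(a) |
| 6 | 5 | **3** | **3** | Proposition 1(a) |
| 7 | 4 | 4 | 7 | [11] |
| 7 | 5 | 3 | 4 | Proposition 1(b) |
| 7 | 6 | **3** | **3** | Proposition 1(a) |
| 13 | 11 | **3** | **3** | Proposition 1(a) |
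| 22 | 18 | **3** | **3** | Proposition 1(b) |
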